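# The Price of Low Rank in Sparse Support Matrix Machines

Claude

*Autonomous unpublished manuscript*

**Abstract.** The sparse support matrix machine classifies $m\times d$ matrices, $m\le d$, by minimizing a hinge loss plus $\gamma\|W\|_1+\tau\|W\|_*$. With either penalty alone, $n$ training samples admit an optimal regression matrix of rank at most $n$. We ask how much of this survives when the penalties are added. We prove that every matrix has one rank-one decomposition that is within a factor $1+m^{1/4}$ of optimal for both norms. Hence every classifier can be replaced by one of rank at most $n$, with the same training scores and a regularizer at most $1+m^{1/4}$ times as large. For a further factor 5, it can also be limited to $4n\max\{1,\tau/\gamma\}^2$ nonzero entries. Conversely, for each $k\le m$ there are two training samples and weights $\gamma,\tau$ for which imposing rank at most $k$ multiplies the optimal objective by at least $c\max\{m^{1/4}/\sqrt{k\ln m},\,(m/k)^{1/4}/\ln m\}$, where $c>0$ is absolute. Thus the exponent $1/4$ is optimal for each fixed rank $k\ge2$ with at most $k$ samples, and a constant-factor approximation can require rank of order $m/\ln^4m$.

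*Keywords:* Support matrix machine; Sparse; Low rank; Nuclear norm; Representer theorem

## 1. Introduction

Images and multichannel signals are naturally stored as matrices, and so are the weights of a linear classifier for them. Such a classifier is easier to store and interpret when its regression matrix is a sum of a few sparse rank-one terms. One family of methods enforces this structure by optimizing over the factors. It includes low-rank and bilinear SVMs [1,2] and sparse bilinear logistic regression [3]. A second family uses convex penalties. The support matrix machine [4] penalizes the nuclear norm. The *sparse support matrix machine* (SSMM) of Zheng et al. [5] penalizes a weighted sum of the nuclear norm and the entrywise $\ell_1$ norm, with the aim of obtaining both kinds of structure.

Each penalty alone comes with a guarantee that needs no assumption on the data. The singular value decomposition splits a matrix into rank-one terms without increasing the total nuclear norm, and splitting into single entries does the same for the $\ell_1$ norm. By Carathéodory's theorem, $n$ reweighted terms suffice to reproduce $n$ training scores. These two decompositions differ, however, so the argument breaks down for the sum of the norms.

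This suggests a question that we have not found in the literature: *how much larger can the SSMM objective become if the regression matrix is actually required to have low rank, or to be paid for factor by factor?* In both cases the answer is governed by the fourth root of the smaller dimension $m$. Our contributions are the following.

- We construct a decomposition into $2m$ rank-one terms that loses at most $1+m^{1/4}$ in both norms at once (Theorem 1).
- We deduce an approximate representer theorem for the SSMM, valid for all data and all weights. It bounds the rank and the number of selected features together (Theorem 2).
- We prove lower bounds using two training samples and suitably chosen weights (Theorem 3). Up to a factor of order $\sqrt{\ln m}$, they match the upper bound for each fixed rank, and for factorized models with any number of factors. They also show that every near-optimal classifier can have rank within a polylogarithmic factor of $m$.

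When the allowed rank grows like a power of $m$, our upper and lower bounds do not match. Section 6 states the remaining gaps.

## 2. Notations

All matrices are real. After transposing if necessary, inputs have size $m\times d$ with $m\le d$. We write $\langle X,W\rangle=\operatorname{tr}(W^TX)$. The norms $\|W\|_1$ and $\|W\|_\infty$ are entrywise, while $\|W\|_*$, $\|W\|_F$ and $\|W\|$ are the nuclear, Frobenius and operator norms. We often use
$$\langle X,W\rangle\le\|X\|_\infty\|W\|_1,\qquad \langle X,W\rangle\le\|X\|\,\|W\|_* .$$
"Rank-one" means of rank at most one. For weights $\gamma,\tau>0$, put
$$\Omega(W)=\gamma\|W\|_1+\tau\|W\|_*,\qquad t=\tau/\gamma .$$
In particular, $\Omega(uv^T)=\gamma\|u\|_1\|v\|_1+\tau\|u\|_2\|v\|_2$.

**Definition 1.** The *factorized penalty* is
$$\Theta(W)=\inf\Big\{\sum_l\Omega(u_lv_l^T):\ W=\sum_lu_lv_l^T\Big\},$$
where the sums may have any finite length.

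The triangle inequality gives $\Theta\ge\Omega$, and $\Theta$ is a norm. If either weight were zero, we would have $\Theta=\Omega$.

## 3. Problem formulation and related works

Let $\{(X_i,y_i)\}_{i=1}^n$ be training samples with $y_i\in\{1,-1\}$, and let
$$h(W,b)=\sum_{i=1}^n\{1-y_i(\langle X_i,W\rangle+b)\}_+$$
be the hinge loss. We compare three optimal values:
$$F^\star=\inf_{W,b}\,[\Omega(W)+h(W,b)],\qquad F_k=\inf_{\operatorname{rank}W\le k,\ b}[\Omega(W)+h(W,b)],$$
$$F_{\rm fac}=\inf_{W,b}\,[\Theta(W)+h(W,b)].$$
The first is the SSMM [5], and the second adds a rank constraint. The third is a bilinear model that penalizes each pair of factors separately, with no limit on their number. Both $F_k$ and $F_{\rm fac}$ are at least $F^\star$, and we want to know how much larger they can be.

The norm $\Omega$ was used for matrix estimation by Richard et al. [6]. Doan and Vavasis [7] minimized it under one linear constraint and gave sufficient conditions for a rank-one solution. The work closest to our question is that of Drusvyatskiy et al. [8]. For minimization of $\Omega$ under $n$ linear equations, they showed that an extreme solution with rank $r$ and $z$ zero entries satisfies $r(r+1)/2-z\le n+1$. They also exhibited a rank-two extreme point of the unit ball. The representer theorem of Boyer et al. [9] expresses solutions through such extreme points. These results concern exact minimizers and do not bound the cost of lowering the rank.

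Oymak et al. [10] and Richard et al. [11] studied statistical limitations of $\Omega$ for a given sparse low-rank signal. Our comparison is between objective values on arbitrary data. The norm $\Theta$ belongs to the family of decomposition norms developed in [12–14]. A related decomposition problem, with only the $\ell_1$ norm and with positive semidefinite terms, is treated in [15].

For sparse PCA in dimension $m$, Chan et al. [16] obtained an approximation factor $m^{1/3}$ by taking the better of a column-based and an eigenvector-based solution. The analogous argument here gives $\Theta\le O(m^{1/3})\,\Omega$ for square matrices; see Theorem 4(a). The construction below improves this exponent to the optimal one and applies to every $d$.

## 4. The proposed decomposition

### 4.1. A decomposition for both norms

#### 4.1.1. The construction

Splitting $W$ into its rows $w_1^T,\dots,w_m^T$ preserves the $\ell_1$ norm but can multiply the nuclear norm by $\sqrt m$. We therefore first approximate the rows by combinations of one another. Let $M\in\mathbb R^{m\times m}$, and let $r_i^T$ be the rows of $R=(I-M)W$. Then
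$$W=\sum_{j=1}^m(Me_j)\,w_j^T+\sum_{i=1}^me_i\,r_i^T. \tag{1}$$
The next lemma shows that a matrix $M$ with short columns can make the residual rows short.

**Lemma 1.** *For every $W$ and every $\eta>0$,*
$$\min_{M:\ \max_j\|Me_j\|_2\le\eta}\ \sum_{i=1}^m\|r_i\|_2\ \le\ \frac{\|W\|_*}{4\eta}. \tag{2}$$

*Proof.* Let $\mathcal Z$ be the set of $m\times d$ matrices whose rows have Euclidean norm at most 1. Then $\sum_i\|r_i\|_2=\max_{Z\in\mathcal Z}\langle Z,(I-M)W\rangle$. This expression is affine in each of $M$ and $Z$, and both range over compact convex sets. By the minimax theorem, it suffices to find a suitable $M$ for each fixed $Z$.

Put $\lambda=1/(4\eta^2)$ and take the symmetric matrix
$$M=Z(Z^TZ+\lambda I)^{-1}Z^T .$$
Since $\sigma/(\sigma^2+\lambda)\le1/(2\sqrt\lambda)=\eta$ for all $\sigma\ge0$, we have $\|Z(Z^TZ+\lambda I)^{-1}\|\le\eta$. As $\|Z^Te_j\|_2\le1$, every column of $M$ has norm at most $\eta$. Moreover, $(I-M)Z=\lambda Z(Z^TZ+\lambda I)^{-1}$ has operator norm at most $\lambda\eta=1/(4\eta)$. Hence
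$$\langle Z,(I-M)W\rangle=\langle(I-M)Z,W\rangle\le\frac{\|W\|_*}{4\eta}.\qquad\square$$

**Theorem 1.** *For every $W\in\mathbb R^{m\times d}$ and $\beta>0$, there are rank-one matrices $T_1,\dots,T_{2m}$ with sum $W$ such that*
$$\sum_l\|T_l\|_1\le(1+\beta)\|W\|_1,\qquad \sum_l\|T_l\|_*\le\frac12\Big(\beta+\frac{\sqrt m}{\beta}\Big)\|W\|_* .$$
*In particular, $\Omega\le\Theta\le(1+m^{1/4})\,\Omega$ for all $\gamma,\tau>0$.*

*Proof.* Use (1) with a minimizer $M$ in (2) for $\eta=\beta/(2\sqrt m)$. Then $\|Me_j\|_1\le\beta/2$, so the first sum in (1) has total $\ell_1$ norm at most $\frac\beta2\|W\|_1$. The second has total $\ell_1$ norm
$$\|R\|_1\le\|W\|_1+\|MW\|_1\le\Big(1+\frac\beta2\Big)\|W\|_1 .$$
The total nuclear norm of the first sum is at most
$$\eta\sum_j\|w_j\|_2\le\eta\sqrt m\,\|W\|_F\le\frac\beta2\|W\|_* .$$
By Lemma 1, that of the second is at most $\frac{\sqrt m}{2\beta}\|W\|_*$. The last assertion is the case $\beta=m^{1/4}$. $\square$

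#### 4.1.2. Remarks on the decomposition

The decomposition does not depend on $\gamma$ or $\tau$, and the bound does not depend on $d$. For multichannel recordings with more time points than channels, only the number of channels matters.

The matrix chosen in the proof of Lemma 1 is the ridge regression smoother, familiar from ridge leverage scores [17]. We apply it to the dual variable $Z$, whose rows are bounded. This is why no incoherence assumption on $W$ is needed.

### 4.2. Rounding algorithm

Once $W$ has been decomposed, a linear program removes all but $n$ terms without changing any training score.

**Algorithm 1: Rank reduction for the SSMM.**
*Input:* $X_1,\dots,X_n$, weights $\gamma,\tau$, and a classifier $(W,b)$.

1. Solve the minimization in (2) with $\eta=\frac12m^{-1/4}$.
2. Form the terms $T_1,\dots,T_{2m}$ of (1).
3. Find a basic optimal solution of
$$\min_{x\ge0}\ \sum_lx_l\,\Omega(T_l)\quad\text{s.t.}\quad\sum_lx_l\langle X_i,T_l\rangle=\langle X_i,W\rangle,\quad i=1,\dots,n. \tag{3}$$
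4. Return $W'=\sum_lx_lT_l$ and $b$.

Part (a) of the next theorem is the guarantee for this algorithm. Parts (b) and (c) cover feature selection and larger rank budgets. The proof is in Supplement A.

**Theorem 2.** *Let $X_1,\dots,X_n,W\in\mathbb R^{m\times d}$ and $\gamma,\tau>0$. Each of the following can be achieved by some $W'$ with $\langle X_i,W'\rangle=\langle X_i,W\rangle$ for all $i$.*

*(a) $\operatorname{rank}W'\le n$ and $\Omega(W')\le\Theta(W')\le(1+m^{1/4})\,\Omega(W)$.*

*(b) $\operatorname{rank}W'\le n$, at most $4n\max\{1,t\}^2$ entries of $W'$ are nonzero, and $\Omega(W')\le5(1+m^{1/4})\,\Omega(W)$.*

*(c) For a given integer $k$ with $2n+4\le k\le m$, $\operatorname{rank}W'\le k$ and $\Omega(W')\le\sqrt{2m/k}\ \Omega(W)$.*

*Consequently, $F_{\rm fac}\le(1+m^{1/4})F^\star$, and $F_k\le(1+m^{1/4})F^\star$ whenever $k\ge n$.*

The theorem applies to any nonnegative loss of the training scores, including the smoothed hinge loss used in [5]. It does not assert that $W$ and $W'$ agree on unseen inputs.

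#### 4.2.1. Computational cost

Step 1 is a second-order cone program with $O(m^2)$ variables, which can be solved to prescribed accuracy in polynomial time. An additive error $\varepsilon$ in its value adds at most $\tau\varepsilon$ to the bound in (a). Forming the constraints of (3) takes $O(nm^2d)$ operations, and that program has $2m$ variables and $n$ equations.

## 5. Worst-case results

### 5.1. Training sets with two samples

For $X\ne0$, let $S_X$ be the training set $\{(X,1),(-X,-1)\}$. These sets already show that the exponent in Section 4 cannot be improved. The proof is in Supplement B.

**Theorem 3.** *There is an absolute constant $c>0$ such that the following hold for all $d\ge m\ge3$.*

*(a) For each $1\le k\le m$, there are $X\in\mathbb R^{m\times d}$ and $\gamma,\tau>0$ such that, on $S_X$,*
$$F_k\ \ge\ c\,\max\Big\{\frac{m^{1/4}}{\sqrt{k\ln m}},\ \frac{(m/k)^{1/4}}{\ln m}\Big\}\,F^\star .$$

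*(b) There are $X$ and $\gamma,\tau>0$ such that, on $S_X$,*
$$F_{\rm fac}\ge c\,\frac{m^{1/4}}{\sqrt{\ln m}}\,F^\star .$$

*(c) For each $\beta\ge1$, there is $X\neq0$ such that every rank-one decomposition of $X$ with total $\ell_1$ norm at most $(1+\beta)\|X\|_1$ has total nuclear norm at least $\frac{c\sqrt m}{\beta\ln m}\|X\|_*$.*

By (c), the trade-off in Theorem 1 is optimal up to a factor $O(\ln m)$ throughout the range $1\le\beta\le m^{1/4}$. Theorems 2 and 3 together answer the question of Section 1.

**Corollary 1.** *Take suprema over all $\gamma,\tau>0$ and all training sets of $m\times d$ matrices that contain both labels, with $d\ge m\ge3$.*

*(a) $c\,m^{1/4}/\sqrt{\ln m}\ \le\ \sup F_{\rm fac}/F^\star\ \le\ 1+m^{1/4}$.*

*(b) For fixed $k\ge2$ and training sets of at most $k$ samples, $\sup F_k/F^\star=m^{1/4+o(1)}$.*

*(c) For fixed $K\ge1$ and all large $m$, there are two samples and weights for which every classifier with SSMM objective at most $KF^\star$ has rank greater than $m\,\big(c/(2K\ln m)\big)^4$.*

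For (c), apply Theorem 3(a) with $k$ equal to the integer part of the stated quantity. This gives $F_k\ge2KF^\star$.

These are worst-case statements over both the data and the weights. They do not conflict with the experiments in [5].

### 5.2. Influence of free parameters

The ratio $\Theta/\Omega$ depends on the weights only through $t=\tau/\gamma$. The example for Theorem 3(b) has $t$ of order $m^{3/4}/\sqrt{\ln m}$. The next result shows that the ratio is bounded at both ends of the range of $t$. It also gives a deterministic example with a polynomial gap. The proof is in Supplement C.

**Theorem 4.** *(a) For every $W\in\mathbb R^{m\times d}$,*
$$\Theta(W)\le\Big(1+\min\Big\{\frac{\sqrt t}2,\frac{\sqrt{md}}t\Big\}\Big)\,\Omega(W).$$

*(b) For every $t>0$, there is an explicit nonzero square matrix $X$, of size depending on $t$, with $\Theta(X)\ge\frac1{17}t^{1/3}\,\Omega(X)$.*

## 6. Conclusion

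The $\ell_1$ norm and the nuclear norm can each be attained exactly by a rank-one decomposition. Their sum can be attained within a factor $1+m^{1/4}$, and this exponent is optimal. An SSMM classifier therefore always has a low-rank substitute with the same training scores and a controlled number of features, at a cost of $O(m^{1/4})$ in the regularizer. Two samples suffice to make nearly all of that cost necessary.

Three gaps remain. The first is the factor $\sqrt{\ln m}$ in Corollary 1(a). The second concerns growing rank: for $n\ge2$ samples and $2n+4\le k\le m$, we know only that the worst value of $F_k/F^\star$ lies between the bound of Theorem 3(a) and $\min\{1+m^{1/4},\sqrt{2m/k}\}$. The third is the dimension-free exponent of $t$, which Theorem 4 places between $1/3$ and $1/2$.

## Supplementary material

### A. Proof of Theorem 2

**Part (a).** The all-ones vector is feasible in (3). By Theorem 1, its cost is at most $(1+m^{1/4})\Omega(W)$. Costs are nonnegative, so a basic optimal solution exists, and it has at most $n$ nonzero coordinates. This proves (a). Since $h(W',b)=h(W,b)\ge0$, the bounds on $F_{\rm fac}$ and $F_k$ follow.

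**Part (b).** Put $t_0=\max\{1,t\}$. We split each nonzero term $T=uv^T$ into rank-one pieces with at most $4t_0^2$ nonzero entries each and total cost at most $5\Omega(T)$. Applying (3) to all the pieces then proves (b).

The splitting uses the sorted-block argument of [18]. Let $\rho_u=\|u\|_1/\|u\|_2$ and $\rho_v=\|v\|_1/\|v\|_2$. Choose $\xi\in[1,\rho_u]$ and $\zeta\in[1,\rho_v]$ with $\xi\zeta=\min\{t_0,\rho_u\rho_v\}$.

Sort the coordinates of $u$ by decreasing magnitude, and cut them into consecutive blocks $u_I$ of size $\lceil\xi^2\rceil$, the last possibly shorter. Outside the first block, each magnitude is at most the average magnitude in the preceding block. Therefore
$$\sum_I\|u_I\|_2\le\|u\|_2+\|u\|_1/\xi\le2\|u\|_1/\xi .$$
Cut $v$ in the same way, using $\zeta$. Each piece $u_Iv_J^T$ has at most $4\xi^2\zeta^2\le4t_0^2$ nonzero entries. The $\ell_1$ norms of the pieces sum to $\|T\|_1$, and their nuclear norms sum to at most
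$$\frac{4\|T\|_1}{\xi\zeta}=4\max\Big\{\frac{\|T\|_1}{t_0},\ \|T\|_*\Big\}.$$
Since $\tau/t_0\le\gamma$, the total cost is at most $5\Omega(T)$.

**Part (c).** Write $W=PQ^T$ with $\|P\|_F^2=\|Q\|_F^2=\|W\|_*$, and let $p_j^T$ be the rows of $P$. Put $s=k-n-2\ge k/2$. Consider the vectors $\delta\in[0,m/s]^m$ for which $D=\operatorname{diag}(\delta)$ satisfies the $n+2$ linear equations
$$\langle X_i,DW\rangle=\langle X_i,W\rangle\ \ (i\le n),\qquad\sum_j\delta_j\|w_j\|_1=\|W\|_1,\qquad\sum_j\delta_j\|p_j\|_2^2=\|W\|_* .$$
This polytope contains the all-ones vector. Take a vertex minimizing $\sum_j\delta_j$. At most $n+2$ of its coordinates lie strictly between the bounds. At most $s$ equal $m/s$, because $\sum_j\delta_j\le m$. Thus $W'=DW$ has at most $k$ nonzero rows. Finally, $\|W'\|_1=\|W\|_1$, and $\delta_j^2\le(m/s)\delta_j$ gives
$$\|W'\|_*\le\|DP\|_F\|Q\|_F\le\sqrt{m/s}\,\|W\|_*\le\sqrt{2m/k}\,\|W\|_* .\qquad\square$$

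### B. Proof of Theorem 3

#### B.1. Reduction to one inequality

On $S_X$, with $s=\langle X,W\rangle$, the loss is
$$h(W,b)=\{1-s-b\}_++\{1-s+b\}_+\ge2\{1-s\}_+ .$$
Suppose that
$$\langle X,W\rangle\le\Omega(W)\qquad\text{whenever }\operatorname{rank}W\le k. \tag{4}$$
Then $F_k\ge\inf_s(\{s\}_++2\{1-s\}_+)=1$. Summing (4) over rank-one terms gives $\langle X,W\rangle\le\Theta(W)$ for every $W$, so also $F_{\rm fac}\ge1$. On the other hand, $W=X/\|X\|_F^2$ with $b=0$ has zero loss, so
$$F^\star\le\Omega(X)/\|X\|_F^2 . \tag{5}$$
We will make (5) small while keeping (4).

Padding $X$ with zero columns preserves (4), so we may take $d=m$. All the ratios in Theorem 3 are at least 1, so by decreasing $c$ we may assume that $m$ exceeds an absolute constant. Write $L=\ln m$.

#### B.2. The random matrix

We use two standard facts about an $N\times r$ matrix $G$ with independent $\mathcal N(0,1)$ entries. Let $s\ge0$.

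- **(G1)** [19, Theorem II.13] We have $\mathbb P(\|G\|>\sqrt N+\sqrt r+s)\le e^{-s^2/2}$. If $N\ge r$, then also $\mathbb P(\sigma_{\min}(G)<\sqrt N-\sqrt r-s)\le e^{-s^2/2}$.
- **(G2)** (Gaussian concentration [20].) If $\mathcal K$ is closed and $\mathbb P(G\in\mathcal K)\ge1/2$, then the Frobenius distance from $G$ to $\mathcal K$ exceeds $s$ with probability at most $e^{-s^2/2}$.

Fix an integer $1\le r\le m/16$. Write $G_J$ for the submatrix of $G$ with rows in $J$. Call $G\in\mathbb R^{m\times r}$ *regular* if its singular values lie in $[\sqrt m/2,\,2\sqrt m]$ and
$$\|G_J\|\le\sqrt r+3\sqrt{|J|L}\qquad\text{for every nonempty set of rows }J. \tag{6}$$
For Gaussian $G$, the first condition fails with probability at most $2e^{-m/32}$, by (G1) with $s=\sqrt m/4$. Applying (G1) with $s=2\sqrt{|J|L}$ shows that (6) fails with probability at most $\sum_{N\ge1}m^Nm^{-2N}=1/(m-1)$.

We take $X=AB^T$ with $A$ and $B$ regular. Its $r$ nonzero singular values are at least $m/4$, so $\|X\|_F\ge m\sqrt r/4$. Since $\|X\|_1\le m\|X\|_F$ and $\|X\|_*\le\sqrt r\|X\|_F$,
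$$\frac{\|X\|_1}{\|X\|_F^2}\le\frac4{\sqrt r},\qquad\frac{\|X\|_*}{\|X\|_F^2}\le\frac4m,\qquad F^\star\le\frac{4\gamma}{\sqrt r}+\frac{4\tau}m . \tag{7}$$

**Lemma 2.** *Let $G$ be regular with rows $g_i^T$, and let $\Pi$ be an orthogonal projection on $\mathbb R^r$ of rank at most $j$, where $j\geq1$. Let $D$ be diagonal, with $D_{ii}=1$ if $\|\Pi g_i\|_2^2\le36jL$ and $D_{ii}=0$ otherwise. Then $\|(I-D)G\|\le2\sqrt r$.*

*Proof.* Let $J=\{i:D_{ii}=0\}$, which we may assume is nonempty. By (6),
$$36jL|J|\le\|G_J\Pi\|_F^2\le j\|G_J\|^2\le j\,(2r+18|J|L).$$
Hence $9|J|L\le r$, and (6) gives $\|G_J\|\le2\sqrt r$. $\square$

#### B.3. Small rank

Let $\operatorname{rank}W\le k$, and let $\Pi$ project onto the column space of $A^TW$. Then $\langle X,W\rangle=\langle A\Pi B^T,W\rangle$. Let $D$ and $D'$ be given by Lemma 2 for $A$ and $B$, with $j=k$. We have
$$A\Pi B^T=DA\Pi B^TD'+DA\Pi B^T(I-D')+(I-D)A\Pi B^T .$$
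By Cauchy–Schwarz, the entries of the first term have magnitude at most $36kL$. Each of the other terms has operator norm at most $4\sqrt{rm}$. Thus (4) holds with
$$\gamma=36kL,\qquad\tau=8\sqrt{rm}. \tag{8}$$

Choose $r=\lceil kL\sqrt m\rceil$. If $r\le m/16$, then (7) gives
$$F^\star\le(144+32\sqrt2)\,\frac{\sqrt{kL}}{m^{1/4}} .$$
If $r>m/16$, then $m^{1/4}/\sqrt{kL}<6$, and the required bound is trivial for $c\le1/6$. This proves the first bound in (a). The case $k=1$ proves (b).

For (c), take $k=1$ and $r=\lceil(576\beta L)^2\rceil$. Suppose a rank-one decomposition of $X$ has total $\ell_1$ norm at most $2\beta\|X\|_1$ and total nuclear norm $\alpha\|X\|_*$. Summing (4) over its terms and using (7) and (8), we obtain
$$1\le\frac{288\beta L}{\sqrt r}+32\alpha\sqrt{\frac rm}\le\frac12+32\alpha\sqrt{\frac rm}.$$
Hence $\alpha\ge\sqrt{m/r}/64$, as required. If this $r$ exceeds $m/16$, then $\sqrt m/(\beta L)$ is bounded by an absolute constant, and $\alpha\ge1$ suffices.

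#### B.4. Large rank

To prove the second bound in (a), we need to replace $k$ by $\sqrt k$ in (8). For a fixed projection, Gaussian cancellation provides this gain. The next lemma makes it uniform over all projections by allowing a small change in $B$.

**Lemma 3.** *For $m$ larger than an absolute constant, there are regular $A,B$ with the following property. For every orthogonal projection $\Pi$ on $\mathbb R^r$, of rank $j$, one can write*
$$A\Pi B^T=Y+R+A\Pi E^T$$
*with $\|Y\|_\infty\le18L\sqrt j$, $\ \|R\|\le5\sqrt{rm}$ and $\|E\|_F\le3\sqrt{jrL}$.*

*Proof.* Fix a regular $A$, and let $B$ be Gaussian. The case $j=0$ is trivial.

Let $1\le j\le r$. By the volume argument, the $r\times j$ matrices with orthonormal columns have a $1/(2m)$-net in operator norm of size at most $(1+4m)^{rj}\le m^{2rj}$. The corresponding projections form a set $\mathcal N_j$ that approximates every rank-$j$ projection within $1/m$ in operator norm.

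For $\tilde\Pi\in\mathcal N_j$, let $D$ be given by Lemma 2 for $A$ and $\tilde\Pi$, and define
$$\mathcal K(\tilde\Pi)=\big\{C\in\mathbb R^{m\times r}:\ \|DA\tilde\Pi C^T\|_\infty\le18L\sqrt j,\ \ \|C\|\le2\sqrt m\big\}.$$
Each entry of $DA\tilde\Pi B^T$ is a centered Gaussian with variance at most $36jL$. Therefore
$$\mathbb P\big(B\notin\mathcal K(\tilde\Pi)\big)\le2m^2e^{-9L/2}+e^{-m/32}\le\tfrac12 .$$
By (G2), the distance from $B$ to $\mathcal K(\tilde\Pi)$ exceeds $3\sqrt{jrL}$ with probability at most $m^{-9jr/2}$. Summed over all $j$ and all $\tilde\Pi\in\mathcal N_j$, these probabilities total at most $\sum_{j\ge1}m^{-5j/2}$. So there is a regular $B$ that satisfies all of the distance bounds.

Given $\Pi$ of rank $j$, choose $\tilde\Pi\in\mathcal N_j$ within $1/m$ of it. Write $B=C+E$ with $C\in\mathcal K(\tilde\Pi)$ and $\|E\|_F\le3\sqrt{jrL}$. Set
$$Y=DA\tilde\Pi C^T,\qquad R=(I-D)A\tilde\Pi C^T+A(\Pi-\tilde\Pi)C^T .$$
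Then $Y+R=A\Pi C^T$, and $Y$ obeys the required bound. By Lemma 2, $\|R\|\le4\sqrt{rm}+4\le5\sqrt{rm}$. $\square$

Take $A,B$ from Lemma 3, and let $\operatorname{rank}W\le k$. Put $Z=A^TW$, with singular values $\sigma_1\ge\sigma_2\ge\cdots$ extended by zeros. For each integer $p\ge0$ with $2^p\le k$, let $\Pi_p$ project onto the span of the left singular vectors of $Z$ with index in $[2^p,2^{p+1})$ and nonzero singular value. There are at most $2L$ such $p$. We have $\operatorname{rank}\Pi_p\le2^p$ and $\sum_p\Pi_pZ=Z$. Since the singular values decrease,
$$\sum_p2^{p/2}\|\Pi_pZ\|_F\le\sum_p2^p\sigma_{2^p}\le2\|Z\|_*\le4\sqrt m\,\|W\|_* . \tag{9}$$

Apply Lemma 3 to each $\Pi_p$, and note that $\langle A\Pi_pE^T,W\rangle=\langle E^T,\Pi_pZ\rangle$. Using (9) and $\sum_p2^{p/2}\le3.42\sqrt k$, we get
$$\begin{aligned}\langle X,W\rangle&=\sum_p\langle A\Pi_pB^T,W\rangle\\&\le\sum_p\Big(18L\,2^{p/2}\|W\|_1+5\sqrt{rm}\,\|W\|_*+3\sqrt{rL}\;2^{p/2}\|\Pi_pZ\|_F\Big)\\&\le62L\sqrt k\,\|W\|_1+22L\sqrt{rm}\,\|W\|_* .\end{aligned}$$
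Thus (4) holds with $\gamma=62L\sqrt k$ and $\tau=22L\sqrt{rm}$.

Choose $r=\lceil\sqrt{mk}\rceil$. If $r\le m/16$, then (7) gives
$$F^\star\le4(62+22\sqrt2)\,L\,(k/m)^{1/4}.$$
Otherwise $(m/k)^{1/4}<6$, and the bound is trivial. Taking the better of the examples in B.3 and B.4 proves (a). $\square$

### C. Proof of Theorem 4

By scaling, take $\tau=1$ and $\gamma=1/t$.

**Part (a).** Unit vectors satisfy $\|u\|_1\|v\|_1\le\sqrt{md}$, so the singular value decomposition gives $\Theta(W)\le(1+\sqrt{md}/t)\|W\|_*$.

For the other bound, let $X$ lie in the dual unit ball of $\Theta$, so that $u^TXv\le\Omega(uv^T)$ for all $u,v$. Let $Z$ be the entrywise soft thresholding of $X$ at level $1/t$, with rows $z_i^T$. Testing with $u=e_i$ and $v=z_i$ gives
$$\|z_i\|_2^2+\|z_i\|_1/t\le\|z_i\|_2+\|z_i\|_1/t .$$
So every row of $Z$ has Euclidean norm at most 1. The same argument applies to columns.

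Let $Z'$ be the soft thresholding of $X$ at level $1/t+\theta$, where $\theta=1/(2\sqrt t)$. Then $|Z'_{ij}|=\{|Z_{ij}|-\theta\}_+\le Z_{ij}^2/(4\theta)$. All absolute row and column sums of $Z'$ are therefore at most $1/(4\theta)$, and hence $\|Z'\|\le1/(4\theta)=\sqrt t/2$. It follows that
$$\langle X,W\rangle\le\Big(\frac1t+\theta\Big)\|W\|_1+\frac{\sqrt t}2\|W\|_*\le\Big(1+\frac{\sqrt t}2\Big)\Omega(W).$$
Maximizing over $X$ proves (a).

**Part (b).** If $t<2^{3/2}$, any nonzero matrix works. Otherwise choose a power of two $q\ge2$ with $q^{3/2}\le t<(2q)^{3/2}$. Let $\chi:\mathbb F_q\to\{\pm1\}$ be a nontrivial additive character. For $\lambda,\mu,\nu\in\mathbb F_q$, define vectors indexed by $(x,y)\in\mathbb F_q^2$:
$$f_{\lambda\mu\nu}(x,y)=q^{-1/2}\,\mathbf 1[y=\lambda x+\mu]\,\chi(\nu x),\qquad g_{\lambda\mu\nu}(x,y)=q^{-1}\chi(\lambda xy+\mu x+\nu y).$$
These are two families of mutually unbiased bases, in the spirit of the finite-field constructions of [21].

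In each family, the vectors with a fixed $\lambda$ form an orthonormal basis. Two vectors of the same family with different $\lambda$ have inner product $\pm1/q$. For the $f$'s, this holds because two nonparallel lines meet once. For the $g$'s, summing over $y$ leaves exactly one value of $x$.

Between the families, for some $\kappa\in\mathbb F_q$,
$$\langle f_{\lambda\mu\nu},g_{\lambda'\mu'\nu'}\rangle=\pm q^{-3/2}\sum_x\chi(\lambda\lambda'x^2+\kappa x).$$
In characteristic two the summand is an additive character of $x$. So this inner product is $0$ or $\pm q^{-1/2}$.

Let $A,B\in\mathbb R^{q^3\times q^2}$ have the $f$'s and the $g$'s as rows, and put $X=AB^T$. Since $A^TA=B^TB=qI$, the matrix $X$ has $q^2$ nonzero singular values, all equal to $q$. Hence
$$\|X\|_F^2=q^4,\qquad\|X\|_*=q^3,\qquad\|X\|_1=q^{1/2}\|X\|_F^2=q^{9/2},$$
and so $\Omega(X)\le2q^3$.

The inner products within a family give
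$$\|A^Tu\|_2^2\le\min\big\{q\|u\|_2^2,\ \|u\|_2^2+\|u\|_1^2/q\big\},$$
and likewise for $B$. If $\|u\|_1^2\le q\|u\|_2^2$ or $\|v\|_1^2\le q\|v\|_2^2$, then $|u^TXv|\le\sqrt{2q}\,\|u\|_2\|v\|_2$. Otherwise
$$|u^TXv|\le\frac2q\,\|u\|_1\|v\|_1\le\frac{6\sqrt q}t\,\|u\|_1\|v\|_1 .$$
In both cases $|u^TXv|\le6\sqrt q\,\Omega(uv^T)$. Summing over any rank-one decomposition of $X$ yields $q^4\le6\sqrt q\,\Theta(X)$. Therefore
$$\frac{\Theta(X)}{\Omega(X)}\ge\frac{\sqrt q}{12}\ge\frac{t^{1/3}}{17}.\qquad\square$$
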